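\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tb}{T^{(burn)}}

\title{A Short Convergence Proof for the Subgradient Method\\ in Non-Smooth System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the subgradient method for identifying a linear system from a single trajectory under randomly timed adversarial attacks. Yalcin, Kim, and Lavaei showed that, after a burn-in period, the method converges linearly with the best and Polyak step sizes and sublinearly with constant and diminishing step sizes. Their key estimate, the sharpness of the objective, is imported from an earlier exact recovery analysis. We give a short, self-contained proof of these results, sharpness included. It compares the objective with the sum of the state magnitudes along a direction, using three applications of Ville's inequality and one covering argument. The resulting burn-in time and rates match or improve the original orders in every parameter.
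\end{abstract}

\section{Introduction}

Controllers are designed from models, and a model must often be estimated from one observed trajectory. For independent zero-mean noise, the least-squares approach to this \emph{system identification} problem is well understood, both asymptotically \citep{ljung} and in finite time \citep{simchowitz}. When the disturbances are intermittent attacks, penalizing the norm of each residual instead of its square can recover the system exactly \citep{feng,yalcin24,zhang}.

\citet{ykl} proposed taking one subgradient step on this non-smooth objective per measurement. Their main theorem says that, after a burn-in period, the angle between the subgradient and the estimation error stays uniformly acute, which gives linear convergence. The step from sharpness and bounded subgradients to convergence is classical \citep{polyak}, so the difficulty is to prove that the random objective is sharp. For this, they take intermediate estimates from a proof in \citet{zhang} and argue that these remain valid for a different disturbance model. They then add a union bound over time and a separate concentration lemma for the norms of the states.

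Related estimators have their own analyses. For the $\ell_1$-norm estimator, \citet{kl25a} combine a lower bound for the clean samples, a tail bound for the attacked samples, concentration of the number of samples of each kind, and a covering argument. \citet{kl26a,kl26b} prove sharpness of that estimator for attack probability $p<1/2$. In these bounds the factor $1/p$ multiplies the factor coming from the stability margin, whereas the burn-in time of \citet{ykl} takes their maximum. The analysis of partially observed systems in \citet{kl25b} relies on Gaussian inputs, which are absent here.

\textbf{\emph{This paper makes two contributions.}} (1) We prove the results of \citet{ykl} \emph{directly from three textbook facts}. Clean and attacked samples enter the same supermartingale, so we neither count the attacks nor bound the attacked sum on its own. All estimates hold for all times at once, and the subgradient bound is a by-product. (2) The same proof gives \emph{better bounds}. For instance, the factor $\kappa^5$ in the angle bound becomes $\kappa^2\log(e\kappa)$, where $\kappa$ is the ratio of the disturbance size to the excitation level.

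Several ingredients are borrowed. The reduction to a directional derivative, the use of the samples that follow an attack, and the covering step appear in the analysis of \citet{zhang} and \citet{ykl}. Our blocking step is a variant of the block martingale small-ball method of \citet{simchowitz}. Deriving time-uniform bounds from exponential supermartingales is standard; see \citet{howard}.

\textbf{Notation:} We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products. The symbols $\mathcal O$, $\Omega$, and $\Theta$ hide absolute constants.

\section{Non-smooth Estimator and Disturbance Model}

The states $x_t\in\mathbb R^n$ obey $x_{t+1}=\bar Ax_t+\bar d_t$ for $t\ge0$. At time $T$, the unknown matrix $\bar A$ is estimated by minimizing
\[
f_T(A)=\sum_{t=0}^{T-1}\|x_{t+1}-Ax_t\|_2 .
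\]
An \emph{attack} occurs at time $t$ if $\bar d_t\ne0$, and its direction is $\hat d_t=\bar d_t/\|\bar d_t\|_2$. Let $\F_t$ be the $\sigma$-algebra generated by $x_0,\dots,x_t$, and let $\E_t[\cdot]=\E[\,\cdot\mid\F_t,\ \bar d_t\ne0]$. The following assumptions hold for all $t\ge0$ throughout the paper.

\begin{assumption}[Probabilistic sparsity]\label{a:sparse}
$\mathbb P(\bar d_t\ne0\mid\F_t)=p$ for a constant $p\in(0,1)$. We put $q=1-p$.
\end{assumption}

\begin{assumption}[Persistent excitation]\label{a:pe}
$\E_t[x_{t+1}x_{t+1}^\top]\succeq\lambda^2I_n$ for a constant $\lambda>0$.
\end{assumption}

\begin{assumption}[Stability]\label{a:stable}
$\rho:=\|\bar A\|_2<1$.
\end{assumption}

\begin{assumption}[Centered directions and sub-Gaussian tails]\label{a:sg}
$\E_t[\hat d_t]=0$, and there is a constant $\sigma>0$ such that $\E_t\,e^{\langle v,\bar d_t\rangle^2/\sigma^2}\le2$ and $\E\,e^{\langle v,x_0\rangle^2/\sigma^2}\le2$ for all unit vectors $v$.
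\end{assumption}

\begin{remark}
This is the model of \citet{ykl}, with two conventions made explicit. First, independence of the attack times means that the past does not reveal whether an attack comes next, as in Assumption 3 of \citet{kl25a}. Second, Appendix C of \citet{ykl} takes the lengths $\|\bar d_t\|_2$ and $\|x_0\|_2$ to have sub-Gaussian norm $\mathcal O(\sigma)$. We require this only of one-dimensional projections, which is weaker. The length of an attack may depend on its direction and on the past.
\end{remark}

We set $\kappa=\sigma/\lambda$ and note that $\kappa\ge1$. Indeed, Assumptions \ref{a:pe}--\ref{a:sg} give $\lambda\le\|x_t\|_2+\sigma$ almost surely. A long initial run without attacks has positive probability and makes $\|x_t\|_2$ arbitrarily small.

\section{Subgradient Method}

Starting from any $\hat A^{(1)}$, the algorithm of \citet{ykl} performs the updates
\[
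\hat A^{(T+1)}=\hat A^{(T)}-\beta^{(T)}G_T,\qquad G_T\in\partial f_T(\hat A^{(T)}).
\]
Its analysis begins after the following time.

\begin{definition}[Burn-in time]\label{d:burn}
Given $\delta\in(0,1)$, let
\begin{gather*}
b=4\sigma\sqrt{\log(e\kappa)},\qquad \eta=\frac{\lambda^2}{4000\,b^2},\qquad m=\Big\lceil\frac1{4p}\Big\rceil,\qquad \tau=1-\rho^m,\\
L=n^2\log\frac{3}{pq\tau\eta}+\log\frac3\delta,\qquad T_0=\frac{L}{pq^2\tau^2\eta}.
\end{gather*}
Fix any integer $\Tb\ge T_0$, and let $D=\|\hat A^{(\Tb)}-\bar A\|_F$.
\end{definition}

Here $b$ is a truncation level, and $m$ is comparable to the mean time between attacks. Section \ref{s:compare} shows that the burn-in time of \citet{ykl} is an admissible choice of $\Tb$. We have not optimized the numerical constants.

\subsection{Subgradient Method with Best Step Size}

The best step size is $\beta^{(T)}=\langle G_T,\hat A^{(T)}-\bar A\rangle/\|G_T\|_F^2$, with $\beta^{(T)}=0$ if $G_T=0$. It multiplies the error by the sine of the angle between $G_T$ and $\hat A^{(T)}-\bar A$. The main theorem controls this angle.

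\begin{theorem}\label{t:main}
Let $\mu=pq\eta b$ and $M=3b/(1-\rho)$. With probability at least $1-\delta$,
\begin{equation}\label{e:main}
f_T(A)-f_T(\bar A)\ge\mu T\|A-\bar A\|_F\qquad\text{and}\qquad\|G\|_F\le MT
\end{equation}
for all $T\ge T_0$, all $A\in\mathbb R^{n\times n}$, and all $G\in\partial f_T(A)$. On this event, $\bar A$ is the unique minimizer of each such $f_T$, and for $A\ne\bar A$ the angle $\theta$ between $G$ and $A-\bar A$ satisfies
\[
\cos\theta\ge\frac\mu M=\Theta\left(\frac{p(1-p)(1-\rho)}{\kappa^2\log(e\kappa)}\right).
\]
\end{theorem}

The proof is in Appendix \ref{s:main}. Its starting point is that the derivative of the $t$-th loss at $\bar A$ in a direction $Z$ has absolute value at most $a_t=\|Zx_t\|_2$ and conditional mean $qa_t$. The same sequence thus governs both the drift and the fluctuations. The drift wins once we know that the large values of $a_t$ contribute little and that $\sum_ta_t$ grows linearly. We normalize $Z$ so that the numbers $\|Z\bar A^i\|_F$ serve as averaging weights. Jensen's inequality then reduces both claims to an estimate for a single attack.

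\begin{corollary}\label{c:best}
Let $\gamma=\sqrt{1-\mu^2/M^2}$. On the event of Theorem \ref{t:main}, the best step size gives
\begin{equation}\label{e:linear}
\|\hat A^{(T)}-\bar A\|_F\le D\gamma^{\,T-\Tb}\qquad\text{for all }T\ge\Tb.
\end{equation}
In particular, for $0<\epsilon<D$, the error is at most $\epsilon$ once $T\ge\Tb+\log(D/\epsilon)/\log(1/\gamma)$.
\end{corollary}

This corollary and the next two are deterministic consequences of \eqref{e:main}. They are proved in Appendix \ref{s:steps}.

\subsection{Subgradient Method with Polyak Step Size}

The same rate is attained when only the optimal value $f_T(\bar A)$ is known.

\begin{corollary}\label{c:polyak}
On the event of Theorem \ref{t:main}, the bound \eqref{e:linear} also holds for the step size $\beta^{(T)}=(f_T(\hat A^{(T)})-f_T(\bar A))/\|G_T\|_F^2$, with $\beta^{(T)}=0$ if $G_T=0$.
\end{corollary}

\subsection{Subgradient Method with Constant and Diminishing Step Sizes}

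For the two remaining rules of \citet{ykl}, the guarantee concerns the closest iterate up to a horizon $\bar T>\Tb$.

\begin{corollary}\label{c:sub}
Let $\Gamma=\dfrac{D\kappa^2\log^{3/2}(e\kappa)}{p(1-p)(1-\rho)}$, and let sums and minima range over $\Tb,\dots,\bar T$. On the event of Theorem \ref{t:main}, the following hold.
\begin{enumerate}
\item If $\beta^{(T)}=\beta=\Theta\Big(\dfrac{D(1-\rho)}{\sigma(\sum_tt^2)^{1/2}}\Big)$, then $\displaystyle\min_T\|\hat A^{(T)}-\bar A\|_F=\mathcal O\Big(\Gamma\,\frac{(\sum_tt^2)^{1/2}}{\sum_tt}\Big)$.
\item If $\beta^{(T)}=\beta/T$ with $\beta=\Theta\Big(\dfrac{D(1-\rho)}{\sigma(\bar T-\Tb)^{1/2}}\Big)$, then $\displaystyle\min_T\|\hat A^{(T)}-\bar A\|_F=\mathcal O\Big(\frac{\Gamma}{(\bar T-\Tb)^{1/2}}\Big)$.
\end{enumerate}
\end{corollary}

\section{Sample Complexity Analysis}\label{s:compare}

We check that these statements contain the original ones. Since $\rho^m\le e^{-m(1-\rho)}\le(1+m(1-\rho))^{-1}$ and $m\ge1/(4p)$, we have $1/\tau\le1+4p/(1-\rho)$. Together with $1/(pq^2)=1/(pq)+1/q^2$, this gives
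\[
\frac1{pq^2\tau^2}\le\frac2{pq^2}+\frac{32p}{q^2(1-\rho)^2}\le\frac2{pq}+\frac{34}{q^2(1-\rho)^2}.
\]
This estimate is the reason for the choice of $m$: taking $m=1$ would multiply $1/p$ by $(1-\rho)^{-2}$. Next, $1/\eta=64000\,\kappa^2\log(e\kappa)$, $\tau\ge1-\rho$, and $pq\le1/4$. Hence $L=\mathcal O(\Lambda)$, where $\Lambda=n^2\log\frac{\kappa}{pq(1-\rho)}+\log\frac1\delta$, and
\[
T_0=\mathcal O\left(\kappa^2\log(e\kappa)\max\Big\{\frac1{q^2(1-\rho)^2},\frac1{pq}\Big\}\Lambda\right).
\]
The burn-in time of \citet{ykl} is
\[
\Theta\left(\max\Big\{\frac{\kappa^{10}}{q^2(1-\rho)^3},\frac{\kappa^4}{pq}\Big\}\Lambda\right).
\]
Since $1\le\log(e\kappa)\le\kappa$, it exceeds $T_0$ for a large enough absolute constant. Their angle bound and sublinear bounds have $\kappa^5$ where ours have $\kappa^2\log(e\kappa)$ and $\kappa^2\log^{3/2}(e\kappa)$, and are otherwise the same. Their exact recovery, angle, and convergence guarantees therefore all follow.

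\section{Conclusion}

We gave a self-contained proof that the non-smooth identification objective is sharp and Lipschitz at all times after a burn-in period. The convergence results of \citet{ykl} for all four step size rules follow, with a burn-in time that depends more mildly on $\kappa$ and $1-\rho$. We do not claim that these dependences are optimal. The proof uses the linearity of the dynamics, and it does not cover the nonlinear systems of \citet{zhang}.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{t:main}}\label{s:main}

We use three standard facts.
\begin{itemize}
\item \emph{Ville's inequality} \citep{ville}. Let $(\mathcal G_k)$ be a filtration, and let $X_k$ be $\mathcal G_{k+1}$-measurable with $\E[e^{X_k}\mid\mathcal G_k]\le1$. With probability at least $1-e^{-L}$, all partial sums of $(X_k)$ are at most $L$.
\item \emph{Hoeffding's lemma} \citep{hoeffding}. If $|Y|\le a$, then $\E e^{s(\E Y-Y)}\le e^{s^2a^2/2}$ for all real $s$.
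\item \emph{The volume bound} \citep{ms}. For $0<\alpha\le1$, the unit sphere of any $k$-dimensional normed space contains an $\alpha$-net, in that norm, of at most $(3/\alpha)^k$ points.
\end{itemize}

Dividing the states, the disturbances, $\sigma$, and $\lambda$ by $b$ leaves $\kappa$, $\eta$, and $T_0$ unchanged and rescales both sides of each inequality in \eqref{e:main} equally. We may therefore assume $b=1$, so that
\begin{equation}\label{e:scale}
\lambda\le\sigma\le\tfrac14,\qquad\lambda^2=4000\eta,\qquad 2e^{-1/\sigma^2}=2(e\kappa)^{-16}\le\eta .
\end{equation}

For $Z\in\mathbb R^{n\times n}$, define
\[
Y_t(Z)=\begin{cases}\|Zx_t\|_2&\text{if }\bar d_t=0,\\-\langle\hat d_t,Zx_t\rangle&\text{if }\bar d_t\ne0,\end{cases}
\qquad g_T(Z)=\sum_{t<T}Y_t(Z),\qquad h_T(Z)=\sum_{t<T}\|Zx_t\|_2 .
\]
The function $g_T$ is positively homogeneous, $h_T$ is a seminorm, and $|g_T(Z)-g_T(Z')|\le h_T(Z-Z')$. Since $\|\bar d_t-Zx_t\|_2-\|\bar d_t\|_2\ge Y_t(Z)$, we have
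\begin{equation}\label{e:fg}
f_T(\bar A+Z)-f_T(\bar A)\ge g_T(Z).
\end{equation}
We measure directions in the norm $N(Z)=\tau^{-1}\sum_{i=0}^{m-1}\|Z\bar A^i\|_F$. Summing geometric series with $\|Z\bar A^{i+j}\|_F\le\rho^j\|Z\bar A^i\|_F$ gives
\begin{equation}\label{e:norm}
\sum_{i\ge0}\|Z\bar A^i\|_F\le N(Z),\qquad\frac{\|Z\|_F}{\tau}\le N(Z)\le\frac{\|Z\|_F}{1-\rho}.
\end{equation}
Put $\alpha=pq\tau\eta$. The following lemma is proved at the end of this appendix.

\begin{lemma}[One direction]\label{l:dir}
Fix $Z$ with $N(Z)=1$. With probability at least $1-3e^{-L}$, we have $g_T(Z)\ge4\alpha T$ and $h_T(Z)\le2T$ for all $T\ge T_0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:main}]
Apply Lemma \ref{l:dir} at each point of an $\alpha$-net of the sphere $\{N=1\}$. The total failure probability is at most $(3/\alpha)^{n^2}\cdot3e^{-L}=\delta$. Suppose that no failure occurs, and let $T\ge T_0$.

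The maximum $H$ of $h_T$ on the sphere satisfies $H\le2T+\alpha H$, so $H\le3T$. It follows that $g_T\ge4\alpha T-\alpha H\ge\alpha T$ on the whole sphere. By homogeneity and \eqref{e:norm}, every $Z$ satisfies
\[
g_T(Z)\ge\alpha TN(Z)\ge\mu T\|Z\|_F,\qquad h_T(Z)\le3TN(Z)\le MT\|Z\|_F .
\]
The first inequality of \eqref{e:main} now follows from \eqref{e:fg}. The second follows from
\[
\|G\|_F^2\le f_T(A+G)-f_T(A)\le h_T(G)\le MT\|G\|_F .
\]
Finally, convexity gives $\langle G,A-\bar A\rangle\ge f_T(A)-f_T(\bar A)\ge\mu T\|A-\bar A\|_F$. If $A\ne\bar A$, this shows that $G\ne0$ and $\cos\theta\ge\mu/M$.
\end{proof}

To prove Lemma \ref{l:dir}, we use two nondecreasing functions on $[0,\infty)$, the first convex and the second concave:
\[
\phi(a)=\max\{a^2-1,0\},\qquad\psi(a)=\min\{a/2,1\}.
\]

\begin{lemma}[One attack]\label{l:attack}
If $\|B\|_F=1$, then
\[
\E_t\,e^{\phi(\|B\bar d_t\|_2)}\le1+\eta,\qquad\E\,e^{\phi(\|Bx_0\|_2)}\le1+\eta,\qquad\E_t\,\psi(\|Bx_{t+1}\|_2)\ge\lambda^2/8 .
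\]
\end{lemma}

\begin{proof}
Let $W=\|B\bar d_t\|_2$. Normalizing the nonzero rows of $B$ expresses $W^2$ as a convex combination of terms $\langle v,\bar d_t\rangle^2$ with $\|v\|_2=1$. Hence $\E_te^{W^2/\sigma^2}\le2$. The first claim follows from $e^{\phi(W)}\le1+e^{(W^2-1)/\sigma^2}$ and \eqref{e:scale}, and the second is proved in the same way. Since $1+u\le e^u$, we also obtain $\E_tW\le\sigma$ and $\E_t\phi(W)\le\eta$.

Let $X=\|Bx_{t+1}\|_2$. If $\|B\bar Ax_t\|_2\ge1$, then $\psi(X)\ge(1-W)/2$, so $\E_t\psi(X)\ge3/8\ge\lambda^2/8$. Otherwise, $X^2\le2+2W^2\le4+2\phi(W)$, and therefore
\[
4\psi(X)\ge\min\{X^2,4\}\ge X^2-2\phi(W).
\]
Assumption \ref{a:pe} gives $\E_tX^2\ge\lambda^2$, so $4\,\E_t\psi(X)\ge\lambda^2-2\eta\ge\lambda^2/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:dir}]
Let $a_t=\|Zx_t\|_2$, and write $Z\bar A^i=w_iB_i$ with $w_i\ge0$ and $\|B_i\|_F=1$. The normalization $N(Z)=1$ and \eqref{e:norm} give
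\[
\sum_{i\ge0}w_i\le1,\qquad\sum_{i<m}w_i=\tau .
\]
Write $S=p\eta T$. The condition $T\ge T_0$ implies $1\le L\le q^2\tau^2S\le S$. Each step below uses Ville's inequality once, so its conclusion holds for all $T\ge T_0$ outside an event of probability at most $e^{-L}$.

\medskip\noindent\emph{Step 1: large values contribute little.}
Put $\bar d_{-1}=x_0$. The dynamics give $a_t\le\sum_{i=0}^tw_i\|B_i\bar d_{t-1-i}\|_2$. For a convex function that vanishes at zero, Jensen's inequality holds with weights of total mass at most one. Applying it to $\phi$ and summing over $t$ yields
\[
\sum_{t<T}\phi(a_t)\le\sum_{k=-1}^{T-2}\Phi_k,\qquad\text{where }\Phi_k=\sum_{i\ge0}w_i\,\phi(\|B_i\bar d_k\|_2).
\]
Note that $\Phi_k=0$ when $\bar d_k=0$. Jensen's inequality for $u\mapsto e^u-1$ and Lemma \ref{l:attack} thus give $\E e^{\Phi_{-1}}\le1+\eta$ and $\E[e^{\Phi_k}\mid\F_k]\le1+p\eta$ for $k\ge0$. Ville's inequality for the sequence $\Phi_{-1}-\eta,\ \Phi_0-p\eta,\ \Phi_1-p\eta,\dots$ shows that
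\[
\sum_{t<T}\phi(a_t)\le\eta+S+L\le3S .
\]
Since $a\le1+\phi(a)$ and $a^2\le a+\phi(a)$ for $a\ge0$, we conclude that
\begin{equation}\label{e:upper}
h_T(Z)\le T+3S\le2T,\qquad\sum_{t<T}a_t^2\le h_T(Z)+3S .
\end{equation}

\medskip\noindent\emph{Step 2: the sum grows linearly.}
For $r=0,2m,4m,\dots$, let $U_r=\psi\big(\tau^{-1}\sum_{t=r}^{r+2m-1}a_t\big)\in[0,1]$. For $r\le k<r+m$, let $\mathcal E_k$ be the event that $k$ is the one and only attack time among $r,\dots,r+2m-2$. These $m$ events are disjoint. On $\mathcal E_k$, the block contains the states $x_{k+1+i}=\bar A^ix_{k+1}$ for $0\le i<m$, so Jensen's inequality for $\psi$ gives
\[
U_r\ge\sum_{i<m}\frac{w_i}{\tau}\,\psi(\|B_ix_{k+1}\|_2).
\]
Multiply by the indicator of $\mathcal E_k$ and condition successively, from time $r+2m-2$ back to time $r$. Each of the $2m-2$ times without an attack contributes a factor $q$. Time $k$ contributes at least $p\lambda^2/8$ by Lemma \ref{l:attack}. The choice of $m$ ensures $1/4\le mp\le1$ and $q^{2m-2}\ge1-2(m-1)p\ge1/2$. Summing over $k$, we get
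\[
\E[U_r\mid\F_r]\ge mp\,q^{2m-2}\lambda^2/8\ge\lambda^2/64\ge60\eta .
\]
As $e^{-u}\le1-u/2$ on $[0,1]$, Ville's inequality applies to $30\eta-U_r$ along the filtration $\F_0,\F_{2m},\F_{4m},\dots$. The number of complete blocks before time $T$ is $\lfloor T/(2m)\rfloor\ge\lfloor pT/2\rfloor\ge pT/4$, because $pT\ge1/\eta\ge2$. Each of them contributes at least $2\tau U_r$ to $h_T(Z)$. Therefore
\begin{equation}\label{e:lower}
h_T(Z)\ge2\tau\Big(\frac{30}{4}S-L\Big)\ge13\tau S .
\end{equation}

\medskip\noindent\emph{Step 3: the drift dominates.}
The variable $a_t$ is $\F_t$-measurable and $|Y_t(Z)|\le a_t$. Assumption \ref{a:sparse} and $\E_t\hat d_t=0$ give $\E[Y_t(Z)\mid\F_t]=qa_t$. Let $s=q\tau$. By Hoeffding's lemma, used conditionally on $\F_t$, Ville's inequality applies to $s(qa_t-Y_t(Z))-s^2a_t^2/2$. It yields
\[
g_T(Z)\ge q\,h_T(Z)-\frac s2\sum_{t<T}a_t^2-\frac Ls .
\]
Using \eqref{e:upper} with $s\le q$ and $L\le s^2S$, and then \eqref{e:lower}, we obtain
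\[
g_T(Z)\ge\frac q2\,h_T(Z)-\frac52\,sS\ge\frac{13}2\,sS-\frac52\,sS=4\alpha T.\qedhere
\]
\end{proof}

\section{Proof of Corollaries \ref{c:best}, \ref{c:polyak}, and \ref{c:sub}}\label{s:steps}

\begin{proof}
Let $T\ge\Tb$, $e_T=\|\hat A^{(T)}-\bar A\|_F$, and $\Delta_T=f_T(\hat A^{(T)})-f_T(\bar A)$. The update rule gives
\begin{equation}\label{e:step}
e_{T+1}^2=e_T^2-2\beta^{(T)}\langle G_T,\hat A^{(T)}-\bar A\rangle+(\beta^{(T)})^2\|G_T\|_F^2 .
\end{equation}
By convexity and \eqref{e:main}, we have $\langle G_T,\hat A^{(T)}-\bar A\rangle\ge\Delta_T\ge\mu Te_T$ and $\|G_T\|_F\le MT$.

If $G_T=0$, then $e_{T+1}=e_T=0$. Otherwise, the Polyak step size yields
\[
e_{T+1}^2\le e_T^2-\Delta_T^2/\|G_T\|_F^2\le\gamma^2e_T^2 .
\]
The best step size minimizes the right-hand side of \eqref{e:step}, so it satisfies the same bound. Iterating proves Corollaries \ref{c:best} and \ref{c:polyak}.

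For Corollary \ref{c:sub}, we may assume $D>0$. Let $R^2=\sum_T(\beta^{(T)}T)^2$. Summing \eqref{e:step} over $\Tb\le T\le\bar T$ gives $2\mu\sum_T\beta^{(T)}Te_T\le D^2+M^2R^2$, and hence
\[
\min_Te_T\le\frac{D^2+M^2R^2}{2\mu R}\cdot\frac{R}{\sum_T\beta^{(T)}T}.
\]
Both rules have $R=\Theta(D(1-\rho)/\sigma)$, so $M^2R^2=\Theta(D^2\log(e\kappa))$. Since $\sigma/\mu=\Theta\big(\kappa^2\sqrt{\log(e\kappa)}/(pq)\big)$, the first factor is $\mathcal O(\Gamma)$. The second factor equals $(\sum_tt^2)^{1/2}/\sum_tt$ for the constant rule and $(\bar T-\Tb+1)^{-1/2}$ for the diminishing rule.
\end{proof}

\end{document}
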